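# Hypothesis Testing via Convex Optimization at Every Risk Level: Gaussian, Poisson and Discrete Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldenshluger, Juditsky and Nemirovski use convex programming to build a near-optimal test for two convex compact hypotheses. The factor they lose in sample size is unbounded as the target risk approaches $1/2$. We make this factor an absolute constant for all direct products of Gaussian, Poisson and Discrete observation schemes. If some test has risk $\epsilon\in(0,1/2)$ with $\bar K$ observations, then a randomized test given by convex programming has risk at most $\epsilon$ with $112\bar K$ observations. With any $K\ge2$ observations, its advantage over guessing is at least $1/20$ of the best possible, where the earlier guarantee was quadratic in the best advantage. Both bounds hold even against the hardest pair of simple hypotheses. In that form they fail for general good observation schemes, and no recalibration of the earlier statistic attains them. Unequal error levels are handled with a factor that depends only on the larger level.

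## 1. Introduction

♠ We start from two known results. The *risk* of a test is its worst-case error probability, and its *advantage* is $1-2\cdot\text{risk}$.

**Theorem A** [Goldenshluger, Juditsky & Nemirovski [1], Main Theorem]. *Let $X,Y$ be nonempty convex compact parameter sets in a good observation scheme. Let $(x_*,y_*)$ maximize the log-concave function $\int\sqrt{p_xp_y}$ over $X\times Y$, with value $\rho$. Then $\phi_*=\frac12\ln(p_{x_*}/p_{y_*})$ satisfies*
$$E_xe^{-\phi_*}\le\rho\quad(x\in X),\qquad E_ye^{\phi_*}\le\rho\quad(y\in Y).$$
*For $K$ i.i.d. observations, the sign of $\sum_t\phi_*(\omega_t)$ has risk at most $\rho^K$. If some $K$-observation test has risk $\epsilon<1/2$, then $\rho^K\le2\sqrt{\epsilon(1-\epsilon)}$.*

**Theorem B** [Avital, Kontorovich, Vershynin & Zou [2]; stated informally and not used below]. *The total variation distance between two product measures is given, within absolute factors, by an explicit expression in their marginals. This determines the sample complexity of equal-prior testing of two simple hypotheses, uniformly as the advantage tends to zero.*

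♠ **Similarity:** both results reduce a question about a whole sample to a computation on single observations, at a loss that does not depend on dimension.

♠ **Difference:**

- **A** allows arbitrary convex hypotheses, but deteriorates as the risk grows. If advantage $\gamma$ is attainable, then **A**, even after randomization, guarantees only about $\gamma^2/2$. To guarantee $\gamma$ it needs about $2/\gamma$ times more observations.
- **B** is accurate for small advantages, but each hypothesis is a single distribution, so the likelihood ratio already supplies the test.

♣ **Contents.** We obtain both properties at once for products of Gaussian, Poisson and Discrete schemes, the basic examples of [1]. Section 2 gives the test and the main theorem. Section 3 treats unequal error levels. Section 4 gives counterexamples that explain the restrictions in these results. Proofs are in the Appendix. The improvement concerns weak detection, that is, risks near $1/2$; for small risks we retain the guarantee of Theorem A.

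♠ **Earlier work.** Testing convex sets through the Hellinger affinity goes back to Le Cam [7] and Birgé [8]. Least favorable pairs exist for classes generated by 2-alternating capacities [9], but not for general convex sets; see [10].

For simple hypotheses, Pensia, Jog and Loh [4] found the sample complexity when both errors are at most $1/8$, and [5] gave a shorter proof. It was shown in [4] that the Hellinger distance does not determine the sample complexity of weak detection. That case was settled, for equal priors, in [2]; Smirnov [3] independently estimated the total variation between Bernoulli products.

For convex classes, Vera-Sigüenza and Esposito [6] obtain finite-sample bounds from Rényi projections, with exact exponents on finite alphabets. We know of no earlier bound for general convex hypotheses in our setting that is uniform as the risk tends to $1/2$, apart from the purely Gaussian case, where the affine test is exactly optimal [1].

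Our classical tools are Rao–Blackwellization, the Hájek projection, Scarf's mean–variance bound and the minimax theorem.

## 2. Situation and main result

### 2.1 Assumptions and goal

A *good observation scheme* (o.s.) in the sense of [1] has two ingredients. The first is a family of positive densities $p_\mu(\omega)$, continuous in $(\mu,\omega)$, with $\mu$ in a relatively open convex set $\mathcal M$. The second is a finite-dimensional space $\mathcal F$ of continuous functions that contains the constants and all $\ln(p_\mu/p_\nu)$. For each $\phi\in\mathcal F$, the function $\ln E_\mu e^\phi$ must be finite and concave in $\mu$. Direct products of good schemes are good.

♣ **Situation.** We call an o.s. *standard* if $\omega=(\omega^1,\dots,\omega^n)$ has independent components, each of one of three types:

- *Gaussian:* $\omega^k\sim\mathcal N(\mu_k,1)$, with $\mu_k\in\mathbb R$;
- *Poisson:* $\omega^k\sim\mathrm{Poisson}(\mu_k)$, with $\mu_k>0$;
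- *Discrete:* $\omega^k$ takes finitely many values, with positive probability vector $\mu_k$.

Such a scheme is good. Its space $\mathcal F$ consists of the functions $\psi=b+\sum_k\psi_k(\omega^k)$, where $\psi_k(\omega^k)=a_k\omega^k$ for Gaussian and Poisson components, and $\psi_k$ is arbitrary for Discrete ones.

We observe i.i.d. $\omega_1,\dots,\omega_K\sim P_\mu$. The hypotheses are $H_X:\mu\in X$ and $H_Y:\mu\in Y$, where $X,Y\subset\mathcal M$ are nonempty, convex and compact. These sets may couple the components in any way.

A *test* is a Borel function $T$ of the sample with values in $[-1,1]$. It accepts $H_X$ with probability $(1+T)/2$. Thus
$$\mathrm{Adv}(T)=1-2\,\mathrm{Risk}(T)=\min\Big\{\inf_{x\in X}E_xT,\ \inf_{y\in Y}E_y(-T)\Big\}.$$
No $K$-observation test has advantage greater than that of the hardest pair,
$$\gamma_K=\min_{x\in X,\,y\in Y}\mathrm{TV}(P_x^K,P_y^K).$$

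♣ **Goal:** to come within an absolute factor of $\gamma_K$, however small it is.

### 2.2 Starting point: the Hellinger detector

Put $\Phi=\sum_{t\le K}\phi_*(\omega_t)$. Since $1\mp\tanh\Phi\le e^{\mp\Phi}$, Theorem A gives $\mathrm{Adv}(\tanh\Phi)\ge1-\rho^K$. The standard inequality $\mathrm{TV}(p,q)^2+(\int\sqrt{pq})^2\le1$ then yields, for every $\bar K$,
$$\mathrm{Adv}(\tanh\Phi)\ \ge\ 1-\rho^K\ \ge\ 1-(1-\gamma_{\bar K}^2)^{K/(2\bar K)}.\tag{1}$$
This is the guarantee described in the Introduction.

♠ **Difficulty.** Separating the means of a statistic is not enough. A test must be bounded, and truncation creates a bias that depends on the unknown skewness of the statistic. This bias can far exceed the advantage we seek. We need a bounded statistic whose mean has *exactly* the sign of a given affine function of $\mu$.

### 2.3 The construction

For $\psi\in\mathcal F$, write $m_\psi(\mu)=E_\mu\psi$ and $v_\psi(\mu)=\mathrm{Var}_\mu\psi$. The mean is linear in $\psi$ and affine in $\mu$. The variance is concave in $\mu$, and it is a quadratic form in $\psi$ that is positive definite modulo constants.

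Let $\|\psi\|$ be the largest of the numbers $|a_k|$ over Poisson components and $\max\psi_k-\min\psi_k$ over Discrete components. If there are no such components, $\|\psi\|=0$.

♣ **The program.** Given an integer $N\ge1$, solve
$$\lambda_N=\max_{\psi\in\mathcal F,\ \lambda\ge0}\left\{\lambda:\ \begin{array}{l}\|\psi\|\le\pi\lambda,\\ m_\psi(x)-v_\psi(x)\ge12\lambda^2/N\quad\forall x\in X,\\ -m_\psi(y)-v_\psi(y)\ge12\lambda^2/N\quad\forall y\in Y\end{array}\right\}.\tag{$P_N$}$$
Checking either of the last two constraints amounts to minimizing a convex quadratic function over $X$ or $Y$.

♣ **The test.** Let $(\psi,\lambda)$ be feasible. If $\lambda=0$, put $T_{\psi,\lambda}=0$. Otherwise take $2N$ observations and set
$$S=\frac1{2\lambda}\sum_{t=1}^{2N}\psi(\omega_t),\qquad \chi(u)=\prod_{t=1}^N\prod_{k=1}^n\chi_{tk}(u),$$
where
$$\chi_{tk}(u)=\begin{cases}\exp\{-a_k^2u^2/(4\lambda^2)\}&\text{(Gaussian)},\\ \big[\cos\frac{a_ku}{2\lambda}\big]^{\omega_t^k+\omega_{t+N}^k}&\text{(Poisson)},\\ \cos\frac{u[\psi_k(\omega_t^k)-\psi_k(\omega_{t+N}^k)]}{2\lambda}&\text{(Discrete)}.\end{cases}$$
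With $\mathrm{clip}(z)=\max\{-1,\min\{z,1\}\}$, define
$$U=\int_0^1\sin(uS)\Big[\tfrac32(1-u)^2\chi(u)-(1-u)^3\chi'(u)\Big]du,\qquad T_{\psi,\lambda}=\frac{7U+12\lambda\,\mathrm{clip}(\lambda S)}{7+12\lambda}.\tag{2}$$

The statistic $U$ resolves the Difficulty: we prove that $|U|\le1$ and that $E_\mu U$ has the sign of $m_\psi(\mu)$ for every $\mu\in\mathcal M$. The clipped term takes care of parameters at which $|m_\psi|$ is large.

### 2.4 Main result

Put
$$\mathcal A(\lambda)=\frac{21\lambda}{14+24\lambda}.$$
For $K\ge2$, let $N=\lfloor K/2\rfloor$. If $\mathcal A(\lambda_N)\ge1-\rho^K$, let $T_K$ be the test (2) built from an optimal solution of $(P_N)$. Otherwise let $T_K=\tanh\Phi$.

♠ **Theorem 1 (Main Theorem).** *Let $X,Y$ be nonempty convex compact parameter sets in a standard o.s.*

*(i) Problem $(P_N)$ is convex and solvable. Every feasible $(\psi,\lambda)$ gives a test with $\mathrm{Adv}(T_{\psi,\lambda})\ge\mathcal A(\lambda)$.*

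*(ii) For every $K\ge2$,*
$$\frac{\gamma_K}{20}\ \le\ \mathcal A(\lambda_{\lfloor K/2\rfloor})\ \le\ \mathrm{Adv}(T_K)\ \le\ \gamma_K,\qquad \mathrm{Risk}(T_K)\le\tfrac12\rho^K.$$

*(iii) Let $0<\epsilon<1/2$ and $\bar K\ge1$. Suppose that each pair $x\in X$, $y\in Y$ can be decided with risk at most $\epsilon$ from $\bar K$ observations, by a test that may depend on the pair. Then*
$$\mathrm{Risk}(T_K)\le\epsilon\qquad\text{for all }K\ge112\,\bar K.$$

**Note:** The premise of (iii) holds whenever some test decides $H_X$ against $H_Y$ with risk $\epsilon$ from $\bar K$ observations. The factor in [1] is $2\ln(1/\epsilon)/[\ln(1/\epsilon)-2\ln2]$ and requires $\epsilon<1/4$. By the last bound in (ii), $T_K$ has that guarantee too. Our constants are not optimized; the bound $\gamma_K/20$ overtakes (1), taken with $\bar K=K$, when $\gamma_K$ is below about $0.1$.

### 2.5 Generic application: Poisson imaging

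Suppose all components are Poisson. By criterion (6) of the Appendix, $\lambda_N$ is the largest $\lambda$ such that
$$\min_{x\in X,\,y\in Y}\sum_kh_\lambda(x_k,y_k)\ge\frac{24\lambda^2}N,$$
where
$$h_\lambda(p,q)=\begin{cases}\dfrac{(p-q)^2}{4(p+q)},&|p-q|\le2\pi\lambda(p+q),\\[2mm] \pi\lambda|p-q|-\pi^2\lambda^2(p+q),&\text{otherwise.}\end{cases}$$
Bins of low contrast contribute quadratically, as they do to the Hellinger distance. Bins of high contrast contribute linearly. In weak detection, the crossover contrast is of the order of the advantage itself.

**Note:** Without Discrete components, advantage $\gamma_1/20$ is attainable from one observation. Split each Poisson count by fair binomial thinning, and replace each Gaussian component by the two variables $(\omega^k\pm\xi^k)/\sqrt2$, with independent standard normal $\xi^k$. This produces two i.i.d. observations with linearly rescaled parameter, from which $\omega$ can be recovered. Then apply (ii) with $K=2$.

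## 3. Unequal error levels

A test has *errors $(\alpha,\beta)$* if it wrongly rejects $H_X$ with probability at most $\alpha$, and wrongly rejects $H_Y$ with probability at most $\beta$.

♠ **Theorem 2.** *Let $X,Y$ be nonempty convex compact parameter sets in a standard o.s. Let $\alpha,\beta>0$ with $\alpha+\beta<1$, and put $\kappa=1-\max\{\alpha,\beta\}$. Suppose that each pair $x\in X$, $y\in Y$ can be decided with errors $(\alpha,\beta)$ from $\bar K$ observations. Then a test obtained from a convex program decides $H_X$ against $H_Y$ with errors $(\alpha,\beta)$ from any $K\ge C\bar K/\kappa^2$ observations. Here $C$ is an absolute constant.*

In particular, one absolute factor serves all levels $\alpha,\beta\le3/4$ with $\alpha+\beta<1$.

Near the line $\alpha+\beta=1$, the proof uses Theorem 1. Away from it, the proof uses the *order-$s$ detector* $\ln(p_{x_*}/p_{y_*})$, where $(x_*,y_*)$ maximizes $\int p_x^sp_y^{1-s}$ over $X\times Y$ and $0<s<1$. For $s=1/2$ this is $2\phi_*$. That half of the proof adapts ideas of [5] and [6].

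## 4. Limits of the results

The first example shows that a new statistic was needed, and that the condition $K\ge2$ in Theorem 1(ii) cannot be dropped.

♣ **Proposition 1.** *For every integer $L\ge1$, there are a product of Bernoulli schemes and convex compact $X,Y$ with $\gamma_1>0$ such that each of the following tests has advantage less than $\gamma_1/L$:*

*(a) any function of $\sum_{t\le K}\phi(\omega_t)$, where $K\le L$ and $\phi$ is an order-$s$ detector;*

*(b) any test based on one observation.*

The second shows that the comparison with the hardest pair does not extend to all good schemes.

♣ **Proposition 2.** *For every integer $L\ge1$, there are a good o.s. with finite observation space and convex compact $X,Y$ with $\gamma_1>0$ such that every test based on $L$ observations has advantage less than $\gamma_1/L$.*

We do not know whether, in every good o.s., convex programming comes within an absolute factor of the best *composite* test at all risk levels.

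The third shows that the factor in Theorem 2 must grow as a power of $1/\kappa$.

♣ **Proposition 3.** *For every integer $K\ge1$, there are a product of two Discrete schemes, convex compact $X,Y$, and levels $(\alpha,\beta)$ with $\alpha+\beta<1$ and $\kappa=(8\cdot10^6K^9)^{-1}$, with the following property. Each pair can be decided with errors $(\alpha,\beta)$ from one observation, but $H_X$ and $H_Y$ cannot be decided with these errors from $K$ observations.*

## Appendix: Proofs

### A.1 Proof of Theorem 1(i)

**1°. The program.** The constraints are convex and closed in $(\psi,\lambda)$, and $(0,0)$ is feasible. Put
$$\Psi(\psi;x,y)=m_\psi(x)-m_\psi(y)-v_\psi(x)-v_\psi(y).$$
Fix a pair $(x,y)$. Feasibility implies $\Psi(\psi;x,y)\ge24\lambda^2/N$. Since $\Psi\to-\infty$ as $\psi\to\infty$ modulo constants, this bounds $\lambda$, and it bounds $\psi$ modulo constants. The inequalities $m_\psi(x)\ge0\ge m_\psi(y)$ bound the constant. So the feasible set is compact.

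The bound on the advantage is trivial when $\lambda=0$, so let $\lambda>0$.

**2°. Boundedness.** Since $\|\psi\|\le\pi\lambda$, every cosine in $\chi$ has its argument in $[-\pi/2,\pi/2]$ for $0\le u\le1$. Hence $\chi$ is nonnegative and nonincreasing on $[0,1]$, and $\chi(0)=1$.

Put $g(u)=(1-u)^3$. The bracket in (2) equals $-\frac12g'\chi-g\chi'$. It lies between $0$ and $-(g\chi)'$, and the latter has integral $1$. Thus $|U|\le1$ and $|T_{\psi,\lambda}|\le1$.

**3°. The mean of $U$.** Fix $\mu\in\mathcal M$ and put
$$A=\frac1\lambda\sum_{t=1}^N\psi(\omega_t),\qquad B=\frac1\lambda\sum_{t=N+1}^{2N}\psi(\omega_t),\qquad Z=\frac{A-B}2.$$
Then $A=S+Z$ and $B=S-Z$. These two variables are i.i.d., with mean $m=Nm_\psi(\mu)/\lambda$ and variance $v=Nv_\psi(\mu)/\lambda^2$.

Let $\mathcal G$ be the $\sigma$-field generated by the sums $\omega_t^k+\omega_{t+N}^k$ for Gaussian and Poisson components, and by the unordered pairs $\{\omega_t^k,\omega_{t+N}^k\}$ for Discrete components. The statistic $S$ is $\mathcal G$-measurable. Given $\mathcal G$, the terms of $Z$ indexed by $(t,k)$ are independent and symmetric:

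- a Gaussian term is $\mathcal N(0,a_k^2/(2\lambda^2))$;
- a Poisson term is $a_k/(2\lambda)$ times a sum of $\omega_t^k+\omega_{t+N}^k$ independent fair signs;
- a Discrete term is a fair sign times $|\psi_k(\omega_t^k)-\psi_k(\omega_{t+N}^k)|/(2\lambda)$.

Therefore $E[\cos uZ\mid\mathcal G]=\chi(u)$ and $E[Z\sin uZ\mid\mathcal G]=-\chi'(u)$. Expanding $\cos u(S-Z)$ and using symmetry, we get
$$E[A\cos uB\mid\mathcal G]=S\chi(u)\cos uS-\chi'(u)\sin uS.$$
Multiply by $g(u)$ and integrate over $[0,1]$. Integrate the first term by parts; the boundary terms vanish. With $G(b)=\int_0^1g(u)\cos(ub)\,du$, the result is
$$E[A\,G(B)\mid\mathcal G]=\int_0^1\sin(uS)\,[-g'\chi-2g\chi']\,du=2U.$$
Since $A$ and $B$ are independent,
$$E_\mu U=\tfrac12\,m\,E_\mu G(B).\tag{3}$$

**4°. A lower bound on $G$.** Integration by parts gives
$$G(b)=\frac3{b^2}\Big[1-\frac{\sin^2(b/2)}{(b/2)^2}\Big],\qquad G(0)=\frac14.$$
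We have $\sin^{-2}z\ge z^{-2}+\frac13$. For $0<|z|<\pi$ this holds because the Laurent series $\sin^{-2}z=z^{-2}+\frac13+\frac{z^2}{15}+\cdots$ has nonnegative coefficients. For $|z|\ge\pi$ the right side is below $1$. Taking $z=b/2$ gives
$$G(b)\ge\frac3{12+b^2}.\tag{4}$$

**5°. The advantage.** Let $\mu\in X$. The constraint of $(P_N)$ reads $m\ge\lambda(12+v)$. Put $z=\lambda m>0$. By (3), (4) and Jensen's inequality,
$$E_\mu U\ge\frac{3m}{2(12+v+m^2)}\ge\frac{3\lambda}{2(1+z)}.$$
The variable $\lambda S$ has mean $z$ and variance $\lambda^2v/2\le z/2$. Since $\mathrm{clip}(w)\ge\min\{w,1\}=\frac12(w+1-|w-1|)$, the Cauchy–Schwarz inequality gives
$$E_\mu\mathrm{clip}(\lambda S)\ge\frac{z+1-\sqrt{(z-1)^2+z/2}}2=\frac{7z/4}{z+1+\sqrt{(z-1)^2+z/2}}\ge\frac{7z}{8(1+z)}.$$
Combining the two bounds,
$$E_\mu T_{\psi,\lambda}\ge\frac1{7+12\lambda}\cdot\frac{21\lambda}2\Big[\frac1{1+z}+\frac z{1+z}\Big]=\mathcal A(\lambda).$$
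Replacing $\psi$ by $-\psi$ changes the sign of the test, so the same argument handles $\mu\in Y$. ∎

### A.2 Proof of Theorem 1(ii) and (iii)

**Lemma 1.** *In a standard o.s., for all $x,y\in\mathcal M$ and $\bar K\ge1$, there is $\bar\psi\in\mathcal F$ with*
$$\|\bar\psi\|\le1,\qquad \bar K[m_{\bar\psi}(x)-m_{\bar\psi}(y)]=\mathrm{TV}(P_x^{\bar K},P_y^{\bar K}),\qquad \bar K[v_{\bar\psi}(x)+v_{\bar\psi}(y)]\le\frac{\pi^2}8.$$

**Proof.** Let $D$ be the indicator of $\{\prod_tp_x(\omega_t)>\prod_tp_y(\omega_t)\}$. It is symmetric in the $\bar K$ observations. For $s\in[0,1]$, put $\mu_s=sx+(1-s)y$. Taking moments under $P_{\mu_s}^{\bar K}$, define $\psi_s\in\mathcal F$, with $b=0$, by
$$a_{s,k}=\frac{\mathrm{Cov}(D,\omega_1^k)}{\mathrm{Var}\,\omega_1^k}\ \ \text{(Gaussian, Poisson)},\qquad \psi_{s,k}(i)=E[D\mid\omega_1^k=i]\ \ \text{(Discrete)}.$$
This function depends continuously on $s$.

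For $\xi\sim\mathrm{Poisson}(\nu)$ and bounded $f$, one has $\mathrm{Cov}(f(\xi),\xi)=\nu E[f(\xi+1)-f(\xi)]$. Since $0\le D\le1$, it follows that $\|\psi_s\|\le1$.

By independence and symmetry, $\sum_t\psi_s(\omega_t)$ is, up to a constant, the orthogonal projection of $D$ onto $\{\sum_t\phi_t(\omega_t):\phi_t\in\mathcal F\}$. Hence $\bar Kv_{\psi_s}(\mu_s)\le\mathrm{Var}\,D\le\frac14$. By concavity of the variance in $\mu$,
$$s\,v_{\psi_s}(x)+(1-s)\,v_{\psi_s}(y)\le\frac1{4\bar K}.\tag{5}$$
The score $\sigma_s=\partial_s\ln p_{\mu_s}$ belongs to $\mathcal F$, and $m_\psi$ is affine in $\mu$. Therefore
$$\frac d{ds}E_{\mu_s}D=\mathrm{Cov}\Big(D,\sum_t\sigma_s(\omega_t)\Big)=\bar K\,\mathrm{Cov}(\psi_s,\sigma_s)=\bar K[m_{\psi_s}(x)-m_{\psi_s}(y)].$$
So $\bar\psi=\int_0^1\psi_s\,ds$ has the first two properties.

The map $\psi\mapsto\sqrt{v_\psi(x)}$ is a seminorm. By the triangle and Cauchy–Schwarz inequalities,
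$$v_{\bar\psi}(x)\le\int_0^1\sqrt{\tfrac{1-s}s}\,ds\int_0^1\sqrt{\tfrac s{1-s}}\,v_{\psi_s}(x)\,ds=\frac\pi2\int_0^1\frac{s\,v_{\psi_s}(x)}{\sqrt{s(1-s)}}\,ds.$$
The same bound holds at $y$, with the factor $1-s$ in place of $s$ in the numerator. Add the two bounds, and use (5) together with $\int_0^1ds/\sqrt{s(1-s)}=\pi$. ∎

**1°. One function for all pairs.** We claim that $\lambda\ge0$ is part of a feasible solution of $(P_N)$ if and only if
$$\max_{\|\psi\|\le\pi\lambda}\Psi(\psi;x,y)\ge\frac{24\lambda^2}N\qquad\text{for all }(x,y)\in X\times Y.\tag{6}$$
Necessity follows by adding the two constraints.

For sufficiency, note that $\Psi$ is continuous, concave in $\psi$ on a convex set, and convex in $(x,y)$ on a convex compact set. Sion's minimax theorem [11] then gives $\sup_\psi\min_{x,y}\Psi=\min_{x,y}\sup_\psi\Psi$. The supremum on the left is attained, by the coercivity noted in A.1. So for one $\psi$ with $\|\psi\|\le\pi\lambda$,
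$$\min_X(m_\psi-v_\psi)+\min_Y(-m_\psi-v_\psi)\ge24\lambda^2/N.$$
Adding a suitable constant to $\psi$ makes the two minima equal. This proves the claim.

Now let $0\le\gamma\le\gamma_{\bar K}$ and $r=N/\bar K$. Substituting $\psi=\theta\bar\psi$ from Lemma 1 into (6), we find
$$0\le\theta\le\pi\lambda\quad\text{and}\quad r\Big(\theta\gamma-\frac{\pi^2\theta^2}8\Big)\ge24\lambda^2\qquad\Longrightarrow\qquad\lambda_N\ge\lambda.\tag{7}$$

**2°. Proof of (ii).** Take $\bar K=K$, $\gamma=\gamma_K$ and $N=\lfloor K/2\rfloor$, so that $r\ge1/3$. The values $\lambda=\gamma/28$ and $\theta=\pi\lambda$ satisfy (7), because
$$\frac13\Big(\frac\pi{28}-\frac{\pi^4}{8\cdot784}\Big)>0.032>\frac{24}{784}.$$
As $\mathcal A$ is increasing and $\gamma\le1$,
$$\mathcal A(\lambda_N)\ge\frac{3\gamma/4}{14+6/7}\ge\frac\gamma{20}.$$
The other inequalities follow from (i), (1) and the definition of $T_K$.

**3°. Proof of (iii).** For $r\ge2$, take $\theta=4\gamma/\pi^2$ and $\lambda=\frac\gamma\pi\sqrt{r/12}$. The second condition in (7) is then an equality. The first holds because $4/\pi^2<\sqrt{1/6}$. Thus
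$$\lambda_N\ge\frac\gamma\pi\sqrt{\frac N{12\bar K}}\qquad\text{for }N\ge2\bar K,\ \ 0\le\gamma\le\gamma_{\bar K}.\tag{8}$$
Under the premise of (iii), we may take $\gamma=1-2\epsilon$. Let $K\ge112\bar K$, so that $r\ge56$.

If $\gamma\le1/40$, then (8) gives $\lambda_N\ge0.687\gamma$, and
$$\frac1{\mathcal A(\lambda_N)}=\frac2{3\lambda_N}+\frac87\le\frac{0.971}\gamma+\frac1{35\gamma}<\frac1\gamma.$$
If $\gamma>1/40$, then (1) gives
$$\rho^K\le(1-\gamma^2)^{56}\le\frac{1-\gamma^2}{1+55\gamma^2}\le\frac{1-\gamma^2}{1+\gamma}=1-\gamma.$$
In both cases $\mathrm{Adv}(T_K)\ge\gamma$. ∎

### A.3 Proof of Theorem 2

By symmetry, assume $\alpha\le\beta$. Then $\kappa=1-\beta$ and $\alpha<\min\{\kappa,1/2\}$. Also $\gamma:=\kappa-\alpha\le\gamma_{\bar K}$.

**1°. The case $\alpha\ge2\kappa/3$.** Here $z:=\gamma/\alpha\le1/2$. Take $N=\lceil650/\kappa^2\rceil\bar K$. By (8),
$$\lambda_N\ge\frac{7\gamma}{3\kappa}\ge\frac{14z}9,\qquad\text{so}\qquad\frac1{\mathcal A(\lambda_N)}\le\frac3{7z}+\frac87\le\frac1z.$$
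Let $T$ be the corresponding test (2), and reject $H_X$ with probability $\alpha(1-T)\in[0,1]$. The overall rejection probability is at most $\alpha$ on $X$. It is at least $\alpha(1+z)=\kappa$ on $Y$.

In the rest of the proof, $\alpha<2\kappa/3$.

**2°. Order-$s$ detectors.** Put $\rho_s(x,y)=\int p_x^sp_y^{1-s}$. For $\phi\in\mathcal F$, Hölder's inequality gives
$$\ln\rho_s(x,y)\le s\ln E_xe^{-(1-s)\phi}+(1-s)\ln E_ye^{s\phi},\tag{9}$$
with equality exactly when $\phi-\ln(p_x/p_y)$ is constant. So the smooth function $\ln\rho_s$ is a minimum of concave functions, and is itself concave.

Let $(x_*,y_*)$ maximize it over $X\times Y$. Put $\varrho=\rho_s(x_*,y_*)$ and $\phi=\ln(p_{x_*}/p_{y_*})$. The two sides of (9) touch at $(x_*,y_*)$, so their derivatives along $\mathcal M\times\mathcal M$ agree there. Hence this point also maximizes the concave right side over $X\times Y$. That is,
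$$E_xe^{-(1-s)\phi}\le\varrho\quad(x\in X),\qquad E_ye^{s\phi}\le\varrho\quad(y\in Y).\tag{10}$$
Rejecting $H_X$ when $\sum_{t\le K}\phi(\omega_t)\le c$ gives errors $(e^{(1-s)c}\varrho^K,\ e^{-sc}\varrho^K)$. A suitable $c$ therefore gives errors $(\alpha,\beta)$ as soon as
$$\varrho^K\le\alpha^s\beta^{1-s}.\tag{11}$$

Mix the assumed test for $(x_*,y_*)$ with the two constant tests so that its error probabilities are exactly $\alpha$ and $\beta$. Applying Hölder's inequality to its rejection and acceptance probabilities gives
$$\varrho^{\bar K}\le\alpha^s\kappa^{1-s}+(1-\alpha)^s\beta^{1-s}.\tag{12}$$

**3°. Choice of $s$.** If $\beta\le1/16$, choose $s\le1/2$ with $\alpha^s=\beta^{1-s}=:\tau$. Then $\tau\le1/4$, so $\varrho^{\bar K}\le2\tau\le\sqrt\tau$. Thus (11) holds for $K\ge4\bar K$.

If $\beta>1/16$, put $s=1/(2\ln(e/\alpha))$ and $t=\ln(\kappa/\alpha)>\ln(3/2)$. Then $s\le1/2$ and
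$$st=\frac t{2(t+\ln(e/\kappa))}\le\frac12.$$
Bound the last term of (12) by $s(1-\alpha)+(1-s)\beta$. With absolute constants $c_1,c_2>0$, we get
$$\begin{aligned}1-\varrho^{\bar K}&\ge s\alpha+(1-s)\kappa-\alpha^s\kappa^{1-s}=\kappa s\int_0^t(e^{-su}-e^{-u})\,du\\&\ge\frac{\kappa s}{\sqrt e}\int_0^t(1-e^{-u/2})\,du\ \ge\ c_1\kappa st\ \ge\ \frac{c_2\kappa}{\ln(e/\kappa)}\ \ge\ c_2\kappa^2.\end{aligned}$$
Since $\alpha^s\beta^{1-s}\ge1/(16\sqrt e)$, inequality (11) holds for $K\ge C\bar K/\kappa^2$. ∎

### A.4 Proofs of Propositions 1 and 2

Write $F_T(\mu)=E_\mu T$.

**Lemma 2.** *Let the observation space be finite, let $p_\mu$ be smooth in $\mu$, and let $\mathcal T$ be a closed set of $K$-observation tests. Suppose that for each $\mu$ in a set $H$, and all small $\delta>0$,*
$$\mu+\delta d\in X_\delta,\qquad\mu-\delta d\in Y_\delta,$$
*where $d$ is a fixed direction. Fix $\mu^0\in H$ and $c\ge0$. Suppose that $\partial_dF_T(\mu^0)\le c$ for every $T\in\mathcal T$ with $F_T\equiv0$ on $H$. Then the best advantage of $\mathcal T$ on $(X_\delta,Y_\delta)$ is at most $(c+o(1))\delta$ as $\delta\to0$.*

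**Proof.** Otherwise there are $c'>c$, numbers $\delta_i\to0$, and tests $T_i\to T\in\mathcal T$ such that $T_i$ has advantage at least $c'\delta_i$. For $\mu\in H$ and large $i$,
$$F_{T_i}(\mu+\delta_id)\ge c'\delta_i,\qquad F_{T_i}(\mu-\delta_id)\le-c'\delta_i.$$
Passing to the limit gives $F_T(\mu)=0$. Subtracting the two inequalities and dividing by $2\delta_i$ gives $\partial_dF_T(\mu^0)\ge c'$, since the Taylor remainders are uniform over tests. This is a contradiction. ∎

**Proof of Proposition 1.** Take $n>192L^2$ Bernoulli components with success probabilities $\mu_k$. Let $X_\delta$ and $Y_\delta$ be the parts of $[\frac14,\frac34]^n$ where $\sum\mu_k\ge n/2+\delta$ and $\sum\mu_k\le n/2-\delta$, respectively.

**1°.** The pair $\psi=\frac{2\delta}n(\sum_k\omega^k-\frac n2)$, $\lambda=\delta/\sqrt{12n}$ is feasible for $(P_1)$. For small $\delta$, Theorem 1(i) gives $\gamma_2\ge\mathcal A(\lambda)\ge\lambda$. By subadditivity of total variation,
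$$\gamma_1\ge\gamma_2/2\ge\delta/\sqrt{48n}.$$

**2°.** Let $R$ be the total number of successes in $K$ observations. Every function of $R$ can be written as $T=\sum_{j=0}^{Kn}c_j\binom Rj$. Then $F_T=\sum_jc_je_j$, where $e_j(\mu)$ is the coefficient of $z^j$ in $\prod_k(1+\mu_kz)^K$. The polynomial $e_j$ is homogeneous of degree $j$.

Suppose $F_T$ vanishes on $H=\{\mu\in(\frac14,\frac34)^n:\sum\mu_k=n/2\}$, and fix $\mu^0\in H$. Then $F_T$ vanishes on the whole complex hyperplane containing $H$. Choose $\nu\in\mathbb C^n$ with
$$\prod_k(1+\nu_kz)=1+z^2+z^3+\dots+z^n.$$
Then $\sum\nu_k=0$. Since $n\ge3$, every $j\in\{2,\dots,Kn\}$ is a sum of $K$ elements of $\{0,2,3,\dots,n\}$, so $e_j(\nu)>0$.

If the largest $j$ with $c_j\ne0$ were at least $2$, the polynomial $t\mapsto F_T(\mu^0+t\nu)$ would have the nonzero leading coefficient $c_je_j(\nu)$. That is impossible, so $T=c_0+c_1R$. Since $|T|\le1$, we have $|c_1|\le2/(Kn)$.

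For $d=(1,\dots,1)/n$, this gives $\partial_dF_T=Kc_1\le2/n$. By Lemma 2, every test that is a function of $R$ has advantage at most $(2/n+o(1))\delta$. For small $\delta$, this is less than $\gamma_1/L$ for all $K\le L$.

**3°.** By (10) and the equality case of (9), the order-$s$ detector is unique up to an additive constant. The problem is invariant under permutations of the components, so the detector is symmetric. It is therefore affine in $\sum_k\omega^k$, which proves (a).

For (b), average a test over permutations of the components. This does not decrease its advantage, and it produces a function of $R$. ∎

**Proof of Proposition 2.** Fix an odd $n>16L^4$. Choose $t=(t_0,\dots,t_n)$ close to $(0,1,\dots,n)$, with $t_0=0$, $t_n\ge n$, and $t_1,\dots,t_n$ linearly independent over $\mathbb Q$. Consider the family
$$q_\theta(j)\propto\binom nje^{\theta t_j},\qquad j=0,\dots,n.$$
Parametrize it by the mean $a\in(3n/8,5n/8)$ of $t_j$, and let $V(a)$ be the variance.

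**1°. The family is good, with $\mathcal F=\mathrm{span}\{1,t\}$.** The second derivative in $a$ of $\ln E_ae^{\xi t_j}$ equals
$$\frac{V(a')-V(a)-V'(a)(a'-a)}{V(a)^2},$$
where $a'$ is the mean at natural parameter $\theta+\xi$. In the binomial case $t_j=j$, the numerator is $-(a'-a)^2/n$.

As $t\to(0,\dots,n)$, the function $V$ converges in $C^2[n/4,3n/4]$. So the numerator stays nonpositive for $a'$ in that interval. The mean and variance also converge uniformly in $\theta\in\mathbb R$, because for large $|\theta|$ all these laws concentrate at an endpoint. This covers the remaining $a'$, for which $|a'-a|\ge n/8$.

Our scheme is the product of this family with the binomial family of mean $b\in(3n/8,5n/8)$. For a short closed interval $I$ centered at $n/2$, put
$$X_\delta=\{(a,b)\in I^2:a-b\ge\delta\},\qquad Y_\delta=\{(a,b)\in I^2:a-b\le-\delta\}.$$

**2°. Pairs.** For the binomial family at mean $n/2$, we have $V=n/4$, and the fourth central moment is at most $3V^2$. By Hölder's inequality, $E|j-n/2|\ge\sqrt{V/3}$. So the derivative of $P\{j>n/2\}$ in the mean is
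$$\frac{E|j-n/2|}{2V}\ge\frac1{\sqrt{3n}}.$$
If $I$ is short enough and $t$ is close enough to $(0,\dots,n)$, this derivative is at least $1/(2\sqrt n)$ on $I$ for both families. Points of $X_\delta$ and $Y_\delta$ differ by at least $\delta$ in some coordinate. Hence $\gamma_1\ge\delta/(2\sqrt n)$.

**3°. Composite tests.** Let $T$ use $L$ observations, and suppose $F_T=0$ on $H=\{(a,a):a\in\mathrm{int}\,I\}$. Let $Q(q,b)$ be the mean of $T$ when the first component has an arbitrary distribution $q$. This is a polynomial in $(q,b)$.

The polynomial $q\mapsto Q(q,\langle t,q\rangle)$ vanishes at $q_\theta$ for $\theta$ in an interval. Make it homogeneous using $\sum q_j=1$. At $q_\theta$, distinct monomials $q^k$ of the same degree become, up to a common factor, nonzero multiples of $e^{\theta\langle k,t\rangle}$. The exponents $\langle k,t\rangle$ are distinct, so all coefficients vanish.

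Thus $Q(q,\langle t,q\rangle)=0$ on the whole simplex. Differentiate this identity at $q_\theta$, in the direction $w$ that moves mass from $0$ to $n$:
$$\partial_wQ+t_n\,\partial_bQ=0.$$
The first term is a sum of $L$ differences of conditional means of $T$, so its absolute value is at most $2L$. Hence $|\partial_bF_T|\le2L/n$ on $H$.

By Lemma 2 with $d=(0,-1)$, every test has advantage at most $(2L/n+o(1))\delta$. For small $\delta$, this is less than $\gamma_1/L$. ∎

### A.5 Proof of Proposition 3

Put $n=100K^3$ and $u=1/n$. For $1\le j\le n$, define
$$\ell'_j=n^{1+2(n-j)},\qquad\Lambda=5n(K\ell'_1)^4,\qquad\ell_j=\Lambda/\ell'_j.$$
Then $\ell_j\ell'_k=\Lambda n^{2(j-k)}$.

Both components take values in $\{0,\dots,n\}$. Let $X=\{x\}$, where $x_1(j)=u^2/\ell_j$ and $x_2(j)=u/\ell'_j$ for $j\ge1$, and the remaining mass is at $0$. Let $Y$ consist of the points
$$y(w)=\big((1-u^2)x_1+u^2w,\ (1-u)x_2+uw\big),$$
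where $w$ ranges over the probability vectors on $\{1,\dots,n\}$. Put $\kappa=u^3/8$, $\beta=1-\kappa$ and $\alpha=4\kappa/\Lambda$.

**1°. Pairs.** Given $w$, let
$$\mathcal E=\{(j,k)\in\{1,\dots,n\}^2:w_jw_k\ell_j\ell'_k\ge\Lambda/4\},\qquad W=\sum_{\mathcal E}w_jw_k.$$
We claim that $W\ge1/8$. If some $w_j\ge1/2$, then $(j,j)\in\mathcal E$, and the claim holds. Otherwise $\sum_{j>k}w_jw_k\ge1/4$. In this sum, the terms below $1/(4n^2)$ contribute at most $1/8$, and all other terms are indexed by elements of $\mathcal E$. This proves the claim.

Now $P_{y(w)}(\mathcal E)\ge u^3W$ and $P_x(\mathcal E)\le4u^3W/\Lambda$. Rejecting $x$ on $\mathcal E$ with probability $1/(8W)$ gives errors $(\alpha,\beta)$.

**2°. Composite tests.** Draw $j$ uniformly from $\{1,\dots,n\}$, and let $w$ be the point mass at $j$. A sample from $y(w)$ is obtained from a sample from $x$ by independently overwriting coordinates with $j$: each first coordinate with probability $u^2$, and each second coordinate with probability $u$.

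Let $p$ and $q$ be the numbers of overwritten first and second coordinates. The event
$$\{p\ge2\}\cup\{p\ge1,\ q\ge2\}\cup\{q\ge5\}$$
has probability at most $K^2u^4+K^3u^4+K^5u^5\le0.24\,\kappa$.

Given $j$, one overwriting pattern contributes a measure whose density with respect to $P_x^K$ is at most $\ell_j^p(\ell'_j)^q$. This density vanishes unless the overwritten coordinates equal $j$. Outside the event above, there are two kinds of patterns.

- There are at most $2K^2$ patterns with $p=1$ and $q\le1$. At a given sample, each has nonzero density for at most one $j$. After averaging over $j$, each contributes at most $\Lambda/n$.
- The patterns with $p=0$ and $q\le4$ contribute at most $5(K\ell'_1)^4=\Lambda/n$ in total.

Consider any test that rejects $H_X$ with probability at most $\alpha$ under $x$. Its rejection probability, averaged over $j$, is at most
$$0.24\,\kappa+\frac{3K^2\Lambda}n\,\alpha\le0.36\,\kappa<1-\beta.$$
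So it does not have errors $(\alpha,\beta)$. ∎

## References

1. A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Statist.* 9 (2015), 1645–1712. See also A. Nemirovski's talk *Hypothesis Testing via Convex Optimization*, IPPI, Moscow, December 2014.
2. A. Avital, A. Kontorovich, R. Vershynin, G. Zou. Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049.
3. G. Smirnov. TV between Bernoulli products, up to constants. arXiv:2609.19222.
4. A. Pensia, V. Jog, P.-L. Loh. The sample complexity of simple binary hypothesis testing. arXiv:2403.16981.
5. H. Kazemi, A. Pensia, V. Jog. The sample complexity of distributed simple binary hypothesis testing under information constraints. arXiv:2506.13686.
6. E. Vera-Sigüenza, A. R. Esposito. Finite sample bounds for composite hypothesis testing. arXiv:2608.28068.
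7. L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1 (1973), 38–53.
8. L. Birgé. Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.* 3 (1984), 259–282.
9. P. J. Huber, V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* 1 (1973), 251–263.
10. G. Gül. A structural separation between Chernoff and convex-order optimality in robust testing. arXiv:2606.10977.
11. M. Sion. On general minimax theorems. *Pacific J. Math.* 8 (1958), 171–176.
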